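# Explicit stabilized methods with doubly logarithmic storage per unknown for symmetric stiff problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-precision explicit stabilized methods evaluate most stages in low precision, but store them in high precision. We show that, under the normwise worst-case rounding model, any method that operates on whole vectors needs order $\log\kappa$ bits per unknown, where $\kappa$ is the stiffness. We then prove that this requirement is not intrinsic to the problem. Let $n$ be the dimension, $\varepsilon$ the tolerance and $N=n\kappa/\varepsilon$. For every fixed $\delta>0$ we construct a deterministic explicit scheme that solves $y'=Ay$, for any symmetric nonpositive definite $A$, with $\kappa^{1/2+\delta}N^{o(1)}$ matrix-vector products. Its working storage is two arrays of $n$ words of $O(\log\log N)$ bits, plus $O(n/\log N)+(\log N)^{O(1)}$ further bits. The same bounds hold for symmetric positive definite linear systems, where the exponent $1/2$ is optimal even with unlimited memory. They also hold for semilinear problems with sparse polynomial nonlinearities on bounded time intervals, if the semigroup and the solution are bounded in the maximum norm. The data are read-only, the result is streamed out, and individual entries of products are evaluated in high precision. The results are asymptotic, and our constants are too large for practical use.

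**Keywords:** explicit stabilized methods, mixed-precision computing, rounding errors, low-storage methods, catalytic computation.

**MSC:** 65L04, 65F10, 65F60, 65G50, 65Y20, 68Q25.

## 1 Introduction

Short number formats make arithmetic cheaper and vectors smaller. Mixed-precision algorithms have been very successful at exploiting the first advantage. The second is harder to obtain for stiff or ill-conditioned problems, because a few high-precision vectors always seem to be needed.

In this paper we ask how many bits per unknown must be stored in order to solve

$$y'=Ay+g(y),\qquad y(0)=y^0,\qquad t\in[0,T].\tag{1.1}$$

Here $A\in\mathbb R^{n\times n}$ is symmetric and nonpositive definite, with spectral radius at most $\rho$. We measure stiffness by $\kappa=1+T\rho$.

Explicit stabilized methods are natural candidates. Runge–Kutta–Chebyshev (RKC) schemes [1, 2] need only a few vectors, and their stability interval grows quadratically with the number of stages. Croci and Rosilho de Souza [3] showed that RKC schemes and their multirate version [4] retain their order when all but one or two function evaluations per step are done in low precision. Their schemes still hold the solution and the stages in high precision, and they propose fully low-precision implementations as a topic for future work. We address the storage side of that question.

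Existing techniques suggest that order $\log\kappa$ bits per unknown are unavoidable. This many are required by the analyses of iterative refinement [5] and of the Lanczos method [6]. Compensated summation distributes the bits over several words. Stochastic rounding slows the accumulation of errors, but leaves an accuracy limited by the format [7]. Proposition 3.1 below turns this experience into a lower bound for methods that operate on whole vectors and treat rounding errors as unknown perturbations.

Our main result is that exponentially fewer bits suffice, at nearly the Chebyshev cost. Let $\varepsilon$ be the tolerance and $N=n\kappa/\varepsilon$. For every fixed $\delta>0$, our schemes use

$$\kappa^{1/2+\delta}N^{o(1)}\ \text{ products with }A\qquad\text{and}\qquad O(n\log\log N)+(\log N)^{O(1)}\ \text{ bits of working storage.}$$

We prove this for three classes of problems:

- symmetric positive definite linear systems with condition number at most $\kappa$ (Theorem 3.6);
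- linear problems (1.1) and a general class of matrix functions (Theorem 4.1 and Corollary 4.2);
- semilinear problems with sparse polynomial $g$, under the boundedness conditions of Assumption 4.1 (Theorem 4.4).

The linear results require no sparsity, mesh or smoothness. For linear systems, order $\sqrt\kappa$ products are necessary in the worst case whatever the memory [8, Section 7.2], [9, Theorem 1.3]. As usual in space complexity, the data are read-only and the result is streamed out. High precision is still used, but only for scalars and for small blocks of entries.

To our knowledge, no earlier method for general symmetric matrices has $o(\log\kappa)$ bits per unknown at a comparable cost. Compact multigrid [10, 11] achieves $O(1)$ bits per unknown for elliptic problems, by compressing a smooth solution on a hierarchy of grids. General linear systems can be solved in polylogarithmic space and superpolynomial time [12]. Liu, Nguyen and Yang [13] obtain polynomial time, independently of $\kappa$, with $O(\log n)$ bits per unknown for polynomially bounded integer data.

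The closest techniques come from catalytic computation, in which occupied memory is borrowed and later restored [14, 15]. Cook and Mertz [16] share registers between the levels of a recursion. Cook and Pyne [17] count paths by running a recurrence twice on occupied registers and subtracting the results. Trade-offs for reachability and exact matrix powers appear in [18, 19]. We use both register sharing and the subtraction of two runs. These devices rely on exact modular algebra, which rounded products with real matrices do not respect, and our main technical task is to overcome this. We also use blockwise recomputation [20], shifted rounding [21], and syndromes as a means of repairing data [22, 23].

Section 2 introduces the storage model and recalls the Chebyshev recurrence. In Section 3 we construct and analyze the scheme for linear systems. In Section 4 we apply it to (1.1), and in Section 5 we draw our conclusions. Two auxiliary proofs are given in Appendix A.

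## 2 Preliminaries

### 2.1 Storage and cost model

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $\log$ for the base-two logarithm. Floors and scalar shifts act on vectors entrywise.

**Assumption 2.1.** *Algorithms are deterministic and have random access to their memory. The data are read-only and can be read to any requested number of digits. The bound $\kappa$ is known. The matrix is accessed through **products**: given a vector in memory, a product delivers the entries of its image one at a time, to a requested absolute accuracy. Identical requests receive identical answers. The result is written entry by entry to a write-only output. **Storage** means all the bits that can be both written and read.*

We describe the problem size by an integer $\ell$ such that

$$n\le 2^\ell,\qquad \kappa\le 2^\ell,\qquad \text{the tolerance is }2^{-\ell}.$$

Thus we may take $\ell=\lceil\log N\rceil$. We fix $\delta\in(0,1/2]$ and assume throughout that $\ell$ is larger than a suitable constant, which can be arranged by increasing it. Constants denoted by $C$ or hidden in $O(\cdot)$ may depend on $\delta$.

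We never request more than $\ell^{O(1)}$ digits. If the nonzero entries of the matrix can be read row by row, a product therefore needs only $\ell^{O(1)}$ bits of scratch space.

### 2.2 The Chebyshev recurrence

Let $U_j$ be the Chebyshev polynomials of the second kind, and let $S$ be symmetric with $\|S\|\le1$. Then $\|U_j(S)\|\le j+1$. If

$$d_0=0,\qquad d_1=b+\zeta_0,\qquad d_{j+1}=2Sd_j-d_{j-1}+\zeta_j,$$

then induction gives the formula that underlies the internal stability of RKC methods [2]:

$$d_j=U_{j-1}(S)b+\sum_{i=0}^{j-1}U_{j-1-i}(S)\zeta_i.\tag{2.1}$$

For $D\ge2$, put $\omega=1-1/D$ and $\theta=2D(D-1)$. The generating function $\sum_j\omega^jU_j(x)=(1-2\omega x+\omega^2)^{-1}$ yields

$$\big(I+\theta(I-S)\big)^{-1}=D^{-2}\sum_{j\ge0}\omega^jU_j(S).\tag{2.2}$$

Roughly $D$ explicit stages thus reproduce an implicit Euler step whose length is of order $D^2$. The damping appears only in the weights $\omega^j$, so the recurrence itself can be run backwards.

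## 3 Low-storage explicit stabilized methods

In this section we compute $M^{-1}b$, where $M$ is symmetric with spectrum in $[1,\kappa]$. For $M=I-TA$ this is an implicit Euler step across the whole time interval.

### 3.1 The storage barrier and a heuristic introduction

We first explain why conventional methods need long words. A *vector method* for $y'=Ay$ has a read-only vector $x_0=y^0$ and $r$ work vectors $x_1,\dots,x_r$, which are initially zero. Each operation forms

$$z=\sum_{i=0}^r(\alpha_iI+\beta_iA)x_i$$

exactly, and overwrites one work vector with some $\hat z$ satisfying $\|\hat z-z\|\le u\|z\|$. All choices made by the method may depend on $T$, $\kappa$ and the vectors stored so far. After finitely many operations the method returns one of its vectors. RKC schemes and short-recurrence Krylov methods have this form.

**Proposition 3.1.** *Let $0<u\le1$, $n\ge2r+4$ and $\kappa\ge(9/u)^{r+3}$. For every vector method there are a symmetric nonpositive definite $A$ with $1+T\|A\|\le\kappa$, a unit vector $y^0$, and admissible rounding errors, such that the result differs from $e^{TA}y^0$ by at least $1/5$.*

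The proof is in Appendix A. In this model, $r$ vectors with $u=2^{-w}$ can guarantee even modest accuracy only if $rw=\Omega(\log\kappa)$, however many operations are allowed.

Our scheme nests stabilized methods inside one another, as the multirate method [4] does with two levels. Each level applies (2.2) to the operator of the level below. It faces a condition number of order $D^2$ only, so its stages need $O(\log D)$ bits. However, there are about $\log\kappa/\log D$ levels. Giving each its own stage vectors would again cost order $\log\kappa$ bits per unknown.

We therefore let all levels use the same two arrays. A level finds them filled with the data of its callers, and regards these data as a base state. It runs the recurrence once from the base state and once from a slightly perturbed state. The difference between the runs gives the desired stages, much as the differences $f(y+d_j)-f(y)$ drive the stages in [3]. Each run is then undone.

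Two things can go wrong. The two runs may overflow in different entries, and a backward run may round differently from the forward one. We arrange for both events to be rare, and repair them exactly with short checksums. Finally, a refinement step prevents errors from growing from one level to the next.

### 3.2 The nested scheme

Let $R=\ell^4$ and $P=\ell^2$, and let $D$ be the least power of two with $D\ge R^{8/\delta}$. Take $\omega$ and $\theta$ as in (2.2), and set

$$s=6D\log D,\qquad m=D^{14},\qquad w=\log m=O(\log\ell).$$

Since $\ell$ is large, $D\ge64R^2$ and $6s^2\le D^3$. The *arrays* are two vectors of $n$ integers modulo $m$.

Let $L$ be the least positive integer with $D^{2L}\ge\kappa$. Put $\tau_h=\theta+\dots+\theta^h$, with $\tau_0=0$, and define

$$H=\frac{M-I}{\tau_L},\qquad S_0=I-H,\qquad S_{h+1}=\big(I+\theta(I-S_h)\big)^{-1}.$$

Since $\tau_L\ge D^{2L}\ge\kappa$, all these matrices are symmetric with spectrum in $[0,1]$. Induction gives $I-S_h=\theta^hH(I+\tau_hH)^{-1}$, and hence

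$$M^{-1}=I-\tau_L\theta^{-L}(I-S_L),\qquad \tau_L\theta^{-L}\le2.\tag{3.1}$$

Partition the indices into $R$ consecutive *blocks* of at most $\lceil n/R\rceil$ elements, some of which may be empty. For a block $\mathcal I$, let $z_{\mathcal I}$ be the vector $z$ with all entries outside $\mathcal I$ set to zero. A vector is *short* if it is supported in one block and its entries are multiples of $2^{-P}$. To *truncate* a vector is to round its entries towards zero to such multiples.

**Definition 3.1.** A *$k$-accurate routine* for $S_h$ takes a short vector $b$ with $\|b\|\le1$ and a block $\mathcal I$. For every initial content of the arrays, it must:

1. return a short vector, supported in $\mathcal I$, within distance $D^{-k-4}$ of $(S_hb)_{\mathcal I}$;
2. leave the arrays exactly as it found them;
3. return a result that depends only on $b$, $\mathcal I$ and the initial content of the arrays.

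We shall construct such routines $\mathcal S_{h,k}$ with the following call structure.

- $\mathcal S_{0,k}$ performs one product and does not use the arrays.
- $\mathcal S_{h+1,1}$ calls $\mathcal S_{h,15}$.
- For $k\ge2$, $\mathcal S_{h+1,k}$ calls $\mathcal S_{h+1,\lceil k/2\rceil}$ and $\mathcal S_{h,k+3}$.

The outermost routine is $\mathcal S_{L,k_*}$, with $k_*=\lceil\ell/\log D\rceil$. Every $k$ that occurs is at most $\max(k_*,15)+3L$, and so satisfies $D^k\le2^{3\ell}$. For all these $k$, truncation changes a vector by at most

$$\nu:=\sqrt n\,2^{-P}\le D^{-k-10}.$$

**Blockwise products.** Suppose that we can produce any block of a vector $z$, and that $\|z\|\le Z$ for a power of two $Z$. We compute block $\mathcal I$ of an approximation $\widehat{S_hz}$ as

$$Z\sum_{\mathcal J}\mathcal S_{h,k}\big(\operatorname{trunc}(z_{\mathcal J}/Z),\,\mathcal I\big).$$

A *pass* computes all blocks of $\widehat{S_hz}$ in turn. It makes $R^2$ calls. If the routine is $k$-accurate, then

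$$\|\widehat{S_hz}-S_hz\|\le R^2Z(D^{-k-4}+\nu)\le\tfrac1{32}ZD^{-k-3}.\tag{3.2}$$

This remains true if the arrays are modified between calls.

**The refinement routine $\mathcal S_{h+1,k}$, $k\ge2$.** Let $k'=\lceil k/2\rceil$, and let $z$ be the vector whose blocks are $\mathcal S_{h+1,k'}(b,\mathcal J)$. Define

$$\hat r=b-(1+\theta)z+\theta\,\widehat{S_hz},\qquad z^+=z+\widehat{S_{h+1}\hat r}.\tag{3.3}$$

The first blockwise product uses $\mathcal S_{h,k+3}$ and $Z=2$. The second uses $\mathcal S_{h+1,k'}$ and $Z=D^{-k'-1}$. The routine returns the truncation of $z^+_{\mathcal I}$. Neither $z$ nor $\hat r$ is stored: a block is recomputed whenever it is needed.

### 3.3 Evaluation of the stages in occupied arrays

It remains to define $\mathcal S_{h+1,1}$. We need two tools.

Let $a\in\mathbb R^n$, and divide $[0,1)$ into $D^2$ equal half-open cells. Take the first cell that contains the fractional parts of at most $n/D^2$ entries of $a$. We call its midpoint $\sigma$ the *cut* for $a$. It can be found in one scan with $D^2$ counters.

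**Lemma 3.2.** *If $\sigma$ is the cut for $a$ and $\|a'-a\|\le\sqrt nD^{-4}$, then $\lfloor a'-\sigma\rfloor$ and $\lfloor a-\sigma\rfloor$ differ in at most $2n/D^2$ entries.*

*Proof.* All but $n/D^2$ entries of $a$ have distance at least $1/(2D^2)$ from $\sigma+\mathbb Z$. For these entries the floors agree unless $|a_i'-a_i|\ge1/(2D^2)$. This happens for at most $4D^4\|a'-a\|^2\le n/D^2$ indices. ∎

Let $\mu=\lceil6n/D^2\rceil$, and fix a prime $p$ with $20mn<p<40mn$. The *syndrome* of $x\in\mathbb Z^n$ is the Reed–Solomon checksum

$$\operatorname{syn}(x)=\Big(\sum_{i=1}^n i^jx_i\bmod p\Big)_{j=0}^{2\mu-1}.$$

It is additive in $x$ and occupies $O(\mu\ell)$ bits. The following fact is standard, and its proof is recalled in Appendix A.

**Lemma 3.3.** *Suppose that $x,x'\in\mathbb Z^n$ differ in at most $\mu$ entries, each time by less than $p/2$. Then the list of nonzero entries of $x-x'$ can be computed from $\operatorname{syn}(x)$ and $x'$. This computation, and that of a syndrome, take $O(\mu\ell^4)$ bits of scratch space and $n\ell^{O(1)}$ bit operations.*

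**Rounded products.** Write $S=S_h$, and let $\beta$ be the power of two in $[\sqrt n,2\sqrt n)$. Let $x$ be an integer vector with $\|x\|\le4m\beta$. All passes below use $\mathcal S_{h,15}$ and $Z=4m\beta$.

A first pass computes $a=2\widehat{Sx}$ and retains only the cut $\sigma$ for $a$. A second pass computes $a'=2\widehat{Sx}$ again and delivers, block by block, the *rounded product*

$$q=\lfloor a'-\sigma\rfloor.$$

A later *replay* is one more pass, rounded with the same $\sigma$.

The three passes may give different results, because the arrays change in the meantime. However, if $\mathcal S_{h,15}$ is 15-accurate, then by (3.2) each unrounded result is within $\frac12\sqrt nD^{-4}$ of $2Sx$. We can thus apply Lemma 3.2 to both the second pass and the replay. This gives

$$\|q-2Sx\|\le3\sqrt n,\qquad\text{a replay differs from }q\text{ in at most }4n/D^2\text{ entries.}\tag{3.4}$$

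**The Chebyshev routine $\mathcal S_{h+1,1}$.** Let $\lambda=D^8\beta$. The routine performs two runs. In each run, stage $j$ is held modulo $m$ in array number $j\bmod2$.

*Step 1: reference run.* Whenever an array holds a new stage $j$, let $X\in\{0,\dots,m-1\}^n$ be its content. Find the cut $\sigma_j$ for $X/m$ and define the window

$$\mathcal W_j=[m\sigma_j,\ m\sigma_j+m).$$

The *lift* of an array to $\mathcal W_j$ is the integer vector that is congruent to it modulo $m$ and has all entries in $\mathcal W_j$. Let $v_j$ be the lift of $X$.

The initial contents of the arrays define $v_0$ and $v_1$ in this way. For $j=1,\dots,s-1$, compute a rounded product $q_j$ of $v_j$. As its blocks arrive, overwrite the other array with $q_j-v_{j-1}\bmod m$. Then

$$v_{j+1}=q_j-v_{j-1}+e_j,\qquad e_j\in m\mathbb Z^n.\tag{3.5}$$

Retain all cuts and the syndromes of $v_j$ and $q_j$. By (3.5), these determine $\operatorname{syn}(e_j)$. The vectors $e_j$ themselves are not stored.

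*Step 2: reversal.* For $j=s-1,\dots,1$, replay the rounded product of stage $j$. Overwrite the array holding stage $j+1$ with the replay minus its current content, modulo $m$. Lift the result to $\mathcal W_{j-1}$, and correct it by Lemma 3.3 with the syndrome of stage $j-1$. Write the corrected entries back modulo $m$.

*Step 3: perturbed run.* Add $\lfloor\lambda b\rfloor$ to array 1, and carry out the recurrence

$$x_0=v_0,\qquad x_1=v_1+\lfloor\lambda b\rfloor,\qquad x_{j+1}=\tilde q_j-x_{j-1}+e_j,\quad j=1,\dots,s-1.\tag{3.6}$$

Here $\tilde q_j$ is a rounded product of $x_j$, and $e_j$ is *the same vector as in* (3.5). The arrays hold the stages modulo $m$, so their update does not involve $e_j$. The syndromes of the $x_j$ follow from (3.6) by additivity. They are retained, together with the cuts of the rounded products. To read $x_j$, lift its array to the window $\mathcal W_j$ of Step 1, and use Lemma 3.3 to list the entries in which $x_j$ differs from the lift.

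*Step 4: restoration.* Reverse the perturbed run as in Step 2, and subtract $\lfloor\lambda b\rfloor$ from array 1.

The routine returns

$$\frac1{\lambda D^2}\sum_{j=1}^s\omega^{j-1}(x_j-v_j)_{\mathcal I}.\tag{3.7}$$

The $2s$ contributions of the $v_j$ and $x_j$ are truncated and accumulated during Steps 1 and 3.

### 3.4 Accuracy and stability analysis

**Lemma 3.4.** *If $\mathcal S_{h,15}$ is 15-accurate, then $\mathcal S_{h+1,1}$ is well defined and 1-accurate.*

*Proof.* The entries of $v_j$ lie in $[0,2m)$. Hence $\|v_j\|\le2m\sqrt n$, and (3.4) applies throughout Step 1.

Consider Step 2, and suppose that the arrays hold $v_j$ and $v_{j+1}$ modulo $m$. By (3.5), $v_{j-1}\equiv q_j-v_{j+1}\pmod m$. By (3.4), the lift therefore differs from $v_{j-1}$ in at most $4n/D^2$ entries. The differences are smaller than $m$, so Lemma 3.3 recovers $v_{j-1}$ exactly. Thus Step 2 restores the initial contents.

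For Step 3, put $d_j=x_j-v_j$. We prove by induction on $j\le s$ that $x_j$ is read correctly and that

$$\|d_j\|\le D^{10}\sqrt n.\tag{3.8}$$

This is trivial for $j=0$. Assume it for all $i<j$. Then $\|x_i\|\le3m\sqrt n$, so (3.4) applies to the rounded products computed so far. When we subtract (3.5) from (3.6), the overflow terms $e_i$ cancel, and we obtain

$$d_0=0,\qquad d_1=\lambda b+\zeta_0,\qquad d_{i+1}=2Sd_i-d_{i-1}+\zeta_i,\qquad\|\zeta_i\|\le6\sqrt n.$$

By (2.1),

$$\|d_j-\lambda U_{j-1}(S)b\|\le6s^2\sqrt n\le D^3\sqrt n.\tag{3.9}$$

Hence $\|d_j\|\le(2sD^8+D^3)\sqrt n$, which implies (3.8).

The number $\sigma_j$ is also the cut for $v_j/m$, and $\lfloor v_j/m-\sigma_j\rfloor=0$. Moreover, $\|x_j/m-v_j/m\|\le\sqrt nD^{-4}$ by (3.8). Lemma 3.2 shows that

$$\text{at most }2n/D^2\text{ entries of }x_j\text{ lie outside }\mathcal W_j.\tag{3.10}$$

An entry of $x_j$ differs from any point of $\mathcal W_j$ by at most $3m\sqrt n+2m<p/2$. So Lemma 3.3 reads $x_j$ correctly, and the induction is complete.

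In Step 4, the lift can differ from $x_{j-1}$ only where the replay differs from $\tilde q_j$, or where $x_{j-1}$ leaves its window. By (3.4) and (3.10), there are at most $6n/D^2\le\mu$ such entries. Each backward stage is therefore recovered exactly, and the arrays are restored.

Finally, we compare (3.7) with (2.2). By (3.9), the stage errors contribute at most

$$\frac{D^3\sqrt n}{\lambda D^2}\sum_{j\ge0}\omega^j\le D^{-6}.$$

Since $\omega^s\le e^{-6\log D}\le D^{-8}$, the omitted tail is at most

$$D^{-2}\sum_{j\ge s}(j+1)\omega^j=\omega^s(1+s/D)\le D^{-7}.$$

Truncations add at most $2s\nu$. The total is below $D^{-5}$. Property 3 of Definition 3.1 holds because the routine is deterministic and reads no memory of its callers other than its arguments and the arrays. ∎

**Lemma 3.5.** *Let $k\ge2$ and $k'=\lceil k/2\rceil$. If $\mathcal S_{h+1,k'}$ is $k'$-accurate and $\mathcal S_{h,k+3}$ is $(k+3)$-accurate, then $\mathcal S_{h+1,k}$ is $k$-accurate.*

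*Proof.* The refinement routine touches the arrays only through calls that restore them. All these calls therefore see the same content. By property 3, each recomputation of a block of $z$ gives the same result. Thus $z$ is a well-defined vector, with $\|z-S_{h+1}b\|\le RD^{-k'-4}$ and $\|z\|\le2$.

The exact residual $r=b-S_{h+1}^{-1}z$ satisfies

$$\|r\|\le2D^2RD^{-k'-4}\le\tfrac12D^{-k'-1}.$$

By (3.2), $\|\hat r-r\|\le\frac{\theta}{16}D^{-k-6}\le\frac18D^{-k-4}$. Hence $\|\hat r\|\le D^{-k'-1}$, which justifies the second choice of $Z$ in (3.3).

Since $z+S_{h+1}r=S_{h+1}b$, another application of (3.2) gives

$$\|z^+-S_{h+1}b\|\le\tfrac18D^{-k-4}+\tfrac1{32}D^{-2k'-4}\le\tfrac14D^{-k-4}.$$

The final truncation adds at most $\nu$. Properties 2 and 3 are inherited from the routines that are called. ∎

By induction on $h$, and on $k$ for fixed $h$, every routine $\mathcal S_{h,k}$ that occurs is $k$-accurate.

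### 3.5 Cost analysis

Refinement is expensive, but the $s$ stages of a level only call for the fixed accuracy $k=15$. For this reason the price of high accuracy is paid once, and not at every level.

**Theorem 3.6.** *Let $\delta\in(0,1/2]$ and let Assumption 2.1 hold. Let $M$ be symmetric with spectrum in $[1,\kappa]$, let $\|b\|\le1$, and let $n,\kappa\le2^\ell$. Then a vector within distance $2^{-\ell}$ of $M^{-1}b$ can be computed with at most*

$$\kappa^{1/2+\delta}\,2^{C\log^2\ell}\tag{3.11}$$

*products. The storage consists of*

$$\text{two arrays of }n\text{ words of at most }C\log\ell\text{ bits, and at most }Cn/\ell+\ell^C\text{ further bits.}\tag{3.12}$$

*The arrays may initially hold arbitrary data, which are restored at the end. Apart from the products, the number of bit operations is at most $n$ times (3.11). The constant $C$ depends only on $\delta$.*

*Proof.* Read $b$ to $P$ digits. Perform one pass for $\widehat{S_Lb}$ with $\mathcal S_{L,k_*}$ and $Z=2$, and output the result of (3.1) block by block. By (3.2), the error is at most $\frac18D^{-k_*-3}+O(\nu)\le2^{-\ell}$.

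*Products.* Let $\mathcal C(h,k)$ be the number of products made by $\mathcal S_{h,k}$, so that $\mathcal C(0,k)=1$. The Chebyshev routine makes at most three passes per stage in each of its two runs. Hence

$$\mathcal C(h+1,1)\le6sR^2\,\mathcal C(h,15).$$

In (3.3), each of the $R$ blocks of $\hat r$ needs $R+1$ blocks of $z$ and $R$ calls at level $h$. It then enters one call for the correction. One more call produces $z_{\mathcal I}$. For $k\ge2$ this gives

$$\mathcal C(h+1,k)\le(R+1)^2\,\mathcal C(h+1,\lceil k/2\rceil)+R^2\,\mathcal C(h,k+3).$$

We claim that

$$\mathcal C(h,k)\le\Lambda^hR^{3\lceil\log k\rceil},\qquad\Lambda=6sR^{14}.\tag{3.13}$$

For $k=1$, the induction step follows from $\lceil\log15\rceil=4$. For $k\ge2$, replacing $k$ by $\lceil k/2\rceil$ lowers $\lceil\log k\rceil$ by one, and replacing it by $k+3$ raises $\lceil\log k\rceil$ by at most two. The induction step then follows from

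$$(R+1)^2/R^3+R^8/\Lambda\le1.$$

Now $\Lambda=36DR^{14}\log D\le DR^{16}\le D^{1+2\delta}$, and $D^{2L}\le D^2\kappa$. Therefore $\Lambda^L\le D^2\kappa^{1/2+\delta}$. The total number of products is $R^2\mathcal C(L,k_*)$. Since $k_*\le\ell$ and $D,R\le\ell^{O(1)}$, (3.11) follows from (3.13).

*Storage.* Besides the shared arrays, an active routine holds $O(1)$ blocks with $O(P)$ bits per entry. A Chebyshev routine also holds $O(s)$ syndromes and cuts, $O(1)$ lists of at most $\mu$ entries, and $D^2$ counters. All scalars have $\ell^{O(1)}$ bits. Including the scratch space of Lemma 3.3, one routine uses

$$O\big(nP/R+s\mu\ell+\mu\ell^4\big)+\ell^{O(1)}=O(n/\ell^2)+\ell^{O(1)}$$

bits. Within a level, each nested call halves $k$, so $O(\log\ell)$ routines of that level are active at once. There are $L+1=O(\ell/\log\ell)$ levels. Thus $O(\ell)$ routines are active, and (3.12) follows.

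*Bit operations.* Outside its calls, each routine performs $n\ell^{O(1)}$ bit operations. Every routine above level 0 makes at least two calls, so the number of calls is at most twice the number of products. The prime $p$ is found once, by applying a polynomial-time primality test to at most $20mn$ candidates. ∎

**Remark 3.1.** Our parameters give $w\approx448\,\delta^{-1}\log\ell$, which exceeds standard word lengths for every realistic problem. The theorem determines how storage can scale. It does not provide a competitive solver, and we report no numerical experiments.

## 4 Stiff differential equations

We now use Theorem 3.6 as a black box. Only one linear solve is active at any time, so all solves use the same storage.

### 4.1 Linear problems

We reduce matrix functions to linear systems by rational interpolation at geometrically distributed nodes, in the manner of Newman [24].

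**Theorem 4.1.** *Let $M$, $b$ and $\ell$ be as in Theorem 3.6. Let $\phi$ be holomorphic near the closed right half-plane, real on $[0,\infty)$, and bounded by $2^\ell$ on that half-plane. Suppose that its values at rational points of $[1,2^\ell]$ can be computed in time polynomial in $\ell$, the length of the argument and the number of digits. Then $\phi(M)b$ can be computed to within $2^{-\ell}$ under the bounds (3.11) and (3.12), with $C$ depending on $\delta$ and on that polynomial.*

*Proof.* Let $d=3\ell$. Take the $3\ell^2$ nodes $\xi=2^i(1+j/d)$, with $0\le i<\ell$ and $0\le j<d$. Define

$$B(z)=\prod_\xi\frac{z-\xi}{z+\xi},\qquad\psi(x)=\sum_\xi\frac{\phi(\xi)\,(x+1)\,B(x)}{B'(\xi)\,(\xi+1)\,(x-\xi)}.$$

Let $x\in[1,2^\ell]$. The $d$ factors from a dyadic interval containing $x$ have modulus at most $1/3$, and all other factors have modulus at most 1. So $|B(x)|\le3^{-d}$.

Suppose that $x$ is not a node, and apply the residue theorem in the right half-plane to

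$$z\mapsto\frac{\phi(z)(x+1)}{B(z)(z-x)(z+1)}.$$

The residues sum to $(\phi(x)-\psi(x))/B(x)$. The function is $O(|z|^{-2})$ at infinity, and $|B|=1$ on the imaginary axis. Therefore

$$|\phi(x)-\psi(x)|\le3^{-d}\,\frac{2^\ell(x+1)}{2\pi}\int_{\mathbb R}\frac{dy}{1+y^2}\le2^{-2\ell}.$$

By continuity, the bound also holds at the nodes.

The rational function $\psi$ is bounded at infinity and has at most simple poles, at the points $-\xi$. Hence

$$\psi(M)b=\alpha_0b+\sum_\xi\alpha_\xi M_\xi^{-1}b,\qquad M_\xi=\frac{M+\xi I}{1+\xi}.$$

Each $M_\xi$ has spectrum in $[1,\kappa]$. The coefficients can be read off from the formula for $\psi$ in time $\ell^{O(1)}$. Each is a sum of $O(\ell^2)$ products. Each product has $O(1)$ factors of size at most $2^{O(\ell)}$, and $O(\ell^2)$ factors $(\xi+\xi')/(\xi-\xi')$ of modulus at most $4d+1$. Thus all coefficients are bounded by $2^{O(\ell^2\log\ell)}$.

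It therefore suffices to apply Theorem 3.6 to each $M_\xi$ with $\ell^3$ in place of $\ell$. We split the output into $\ell^4$ blocks and accumulate one block at a time, with $O(\ell^3)$ bits per entry, repeating the solves for each block. This takes $3\ell^6$ solves and $O(n/\ell)+\ell^{O(1)}$ additional bits. Since $\log\ell^3=3\log\ell$, only the constant $C$ changes. ∎

**Corollary 4.2.** *Let $A$ be symmetric and nonpositive definite, and let $g$ be a constant vector. Suppose that $\|y^0\|\le1$, $T\|g\|\le1$ and $n,\kappa\le2^\ell$, where $\kappa=1+T\rho$. Under Assumption 2.1, the solution $y(T)$ of (1.1) can be computed to within $2^{-\ell}$ under the bounds (3.11) and (3.12).*

*Proof.* With $M=I-TA$ we have $y(T)=\phi_0(M)y^0+\phi_1(M)Tg$, where $\phi_0(z)=e^{1-z}$ and $\phi_1(z)=\int_0^1e^{t(1-z)}dt$. Both functions are bounded by $e$ on the right half-plane. Apply Theorem 4.1 with $\ell+2$ in place of $\ell$, and add the two results blockwise. ∎

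### 4.2 Semilinear problems

For nonlinear problems, we cannot store the solution between time steps to the required accuracy, so we must recompute it. This is affordable if the whole integration is written as an expression of very small depth.

**Assumption 4.1.** *There is a constant $K\ge1$ such that:*

1. *$A$ is symmetric and nonpositive definite, and $\|e^{tA}\|_\infty\le K$ for all $t\ge0$;*
2. *each component of $g$ is a given polynomial of degree at most $K$ in at most $K$ of the unknowns, with coefficients bounded by $K$;*
3. *$T\le K$, and $\|y(t)\|_\infty\le K$ on $[0,T]$.*

Standard finite-difference discretizations of polynomial reaction–diffusion systems with homogeneous boundary conditions satisfy this uniformly in the mesh size, as long as their solutions stay bounded. In this subsection, constants and the lower threshold on $\ell$ may also depend on $K$.

**The time-stepping scheme.** We use exponential collocation [25] on a graded mesh, with $\lceil\log^2\ell\rceil$ steps of size $\Delta t=T/\lceil\log^2\ell\rceil$.

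Within a step, let $t_i=\Delta t\,(1+\frac1{4\ell})^{-i}$, up to the first index $i_*$ with $t_{i_*}\le2^{-3\ell}\Delta t$. On each interval $[t_{i+1},t_i]$ we interpolate at the $3\ell+1$ Chebyshev extreme points. On $[0,t_{i_*})$ we set the interpolant to zero. This gives $Q=O(\ell^3)$ nodes $c_a$, one of which is $\Delta t$, and piecewise polynomial cardinal functions $\pi_a$.

Define block matrices $E$ and $W$, and a map $G$ on $\mathbb R^{Qn}$, by

$$E_a=e^{c_aA},\qquad W_{ab}=\int_0^{c_a}e^{(c_a-t)A}\pi_b(t)\,dt,\qquad G(Y)_a=g(Y_a).$$

Starting from a value $v$, we solve $Y=Ev+WG(Y)$ by $q=\lceil\log(3\ell)\rceil$ inexact Newton iterations:

$$Y^0=Ev,\qquad J_i=WG'(Y^i),\qquad Y^{i+1}=Y^i+\prod_{j=0}^{q-1}\big(I+J_i^{2^j}\big)\,\big(Ev+WG(Y^i)-Y^i\big).\tag{4.1}$$

The next step starts from the component of $Y^q$ at the node $\Delta t$.

**Lemma 4.3.** *Let Assumption 4.1 hold and let $n\le2^\ell$. In exact arithmetic, scheme (4.1) approximates $y(T)$ to within $2^{-2\ell}$ in the maximum norm. All vectors, matrices and partial products in (4.1) have maximum norm $O(1)$.*

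*Proof.* *Analyticity.* For $\operatorname{Re}z\ge0$ we have $\|e^{zA}\|_\infty\le\sqrt n\le2^{\ell/2}$. The matrix function $z^{\mathrm i\ell\ln2/\pi}e^{zA}$ is bounded and holomorphic in the first quadrant, and its maximum norm is at most $K$ on both bounding rays. The Phragmén–Lindelöf principle and complex conjugation give

$$\|e^{zA}\|_\infty\le K2^{\ell|\arg z|/\pi}\le2K\qquad\text{for }|\arg z|\le1/\ell.$$

Let $\Sigma=\{0<|z|<2\Delta t,\ |\arg z|<1/\ell\}$ and $\|v\|_\infty\le K+1$. On balls of fixed radius in the maximum norm, $g$ and its first two derivatives are $O(1)$. Since $\Delta t\le K/\log^2\ell$, the map

$$y(\cdot)\mapsto e^{zA}v+z\int_0^1e^{z(1-t)A}g(y(tz))\,dt$$

is a $\frac12$-contraction on the holomorphic functions on $\Sigma$ bounded by $2K(K+1)+1$. Thus the flow $\Psi_z(v)$ of (1.1) is holomorphic and $O(1)$ on $\Sigma$, and it is $4K$-Lipschitz in $v$.

*Consistency.* Consider an interval $[t_{i+1},t_i]$. The disc about its midpoint with radius $t_i-t_{i+1}$ lies in $\Sigma$ and contains its Bernstein ellipse of parameter 2. For a function bounded by $F$ in this ellipse, Chebyshev interpolation of degree $3\ell$ has error at most $4F2^{-3\ell}$, and its Lebesgue constant is $O(\log\ell)$ [26, Theorems 8.2 and 15.2]. The initial interval has length $O(2^{-3\ell})$. Hence the exact values $Y_a^*=\Psi_{c_a}(v)$ satisfy

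$$\|Ev+WG(Y^*)-Y^*\|_\infty=O(2^{-3\ell}),\qquad\|W\|_\infty=O(\Delta t\log\ell)=O(1/\log\ell).$$

*Newton iteration.* Put $\eta_i=\|Y^i-Y^*\|_\infty$. For large $\ell$ we have $\eta_0\le1/4$. As long as $\eta_i\le1$, we have $\|J_i\|_\infty\le1/2$, and Taylor's formula gives

$$\big\|Ev+WG(Y^i)-Y^i-(I-J_i)(Y^*-Y^i)\big\|_\infty\le\tfrac12\eta_i^2+O(2^{-3\ell}).$$

The product in (4.1) equals $\sum_{j<2^q}J_i^j$. Its norm is at most 2, and multiplying it by $I-J_i$ gives $I-J_i^{2^q}$. Consequently $\eta_{i+1}\le\eta_i^2+C2^{-3\ell}$. By induction,

$$2\eta_i\le\max\big(2^{-2^i},\,4C2^{-3\ell}\big),$$

and so $\eta_q=O(2^{-3\ell})$.

*Global error.* In each step, the accumulated error is multiplied by at most $4K$ and increased by $O(2^{-3\ell})$. Since $(4K)^{\lceil\log^2\ell\rceil}=2^{o(\ell)}$, it stays below $2^{-2\ell}$. In particular, every step starts from a value with $\|v\|_\infty\le K+1$. The norm bounds follow from the estimates above. ∎

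**Theorem 4.4.** *Let $\delta\in(0,1/2]$, let Assumptions 2.1 and 4.1 hold, and let $n,\kappa\le2^\ell$, where $\kappa=1+T\rho$. Then $y(T)$ can be computed to within $2^{-\ell}$ in the maximum norm with the storage (3.12) and at most*

$$\kappa^{1/2+\delta}\,2^{C\log^5\ell}$$

*products with $A$. The constant $C$ depends only on $\delta$ and $K$.*

*Proof.* Write the result of all time steps as an expression tree, forming the powers of $J_i$ by repeated squaring. The leaves are $y^0$, $E$, $W$, the identity, and the matrix that selects the node $\Delta t$. The operations are sums, differences, products, $G$ and $G'$. One Newton iteration adds depth $O(q)$, so the tree has depth $O(q^2\log^2\ell)=O(\log^4\ell)$. It is traversed recursively and is never stored. By Lemma 4.3, each vertex has maximum norm $O(1)$.

Split each index set into $\ell^6$ blocks, and keep $3\ell$ binary digits after the point. A vector vertex is asked for one block of its value. A matrix vertex is asked for one block of its product with a vector $x$ that is supported in one block and satisfies $\|x\|_\infty\le1$. These requests are served as follows.

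- For a sum or difference, call both children.
- For a product, loop over the blocks of the inner index. Obtain that block from the right child, scale it by a constant so that its norm is at most 1, and pass it to the left child. Undo the scaling and accumulate.
- For $G(Y)$ or $G'(Y)x$, obtain the blocks of $Y$ in turn. For each requested component, retain the at most $K$ entries on which it depends. Then evaluate the polynomials.
- For $E$ or $W$, use at most $Q^2$ applications of Theorem 4.1, with $3\ell$ in place of $\ell$ and the input divided by $\sqrt n$. Retain only the requested entries.

The remaining leaves are immediate. Theorem 4.1 applies because each $E_a$ and $W_{ab}$ is an entire function of $M=I-TA$ that is $O(1)$ on the right half-plane. These functions are exponentials, or integrals of an exponential against a piecewise polynomial of degree $3\ell$, and so can be evaluated in polynomial time.

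The error at a leaf is $O(Q\sqrt n\,2^{-3\ell})\le2^{-2\ell}$. Each vertex makes $O(\ell^6)$ calls to its children and amplifies their errors, and its own truncation errors, by $O(\ell^6)$. Hence both the number of leaf calls and the total amplification are at most

$$\ell^{O(\log^4\ell)}=2^{O(\log^5\ell)}=2^{o(\ell)}.$$

In particular, all computed values remain $O(1)$, as the scalings require. Together with Lemma 4.3, this gives the error bound. The number of products follows from (3.11).

An active vertex holds $O(Qn/\ell^6+1)$ numbers and indices of $O(\ell)$ bits, that is, $O(n/\ell^2+\ell)$ bits. At most $O(\log^4\ell)$ vertices and one leaf computation are active at once. This proves (3.12). ∎

## 5 Conclusions

We studied how much memory an explicit solver for symmetric stiff problems needs. Methods that operate on whole vectors under the normwise worst-case rounding model require order $\log\kappa$ bits per unknown (Proposition 3.1). Nested Chebyshev recurrences that share two arrays reduce this to $O(\log\log(n\kappa/\varepsilon))$, up to a polylogarithmic additive term in the total storage. The exponent of $\kappa$ in the cost remains arbitrarily close to $1/2$. This holds for linear systems, linear evolution problems and the semilinear problems of Assumption 4.1. No full-length high-precision vector is ever stored.

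Several questions remain open. We do not know whether $O(1)$ bits per unknown suffice at the same cost, or whether the loss $\kappa^\delta$ can be removed. Our nonlinear result does not cover stiffness that depends on the solution. Finally, a variant with a few levels and much smaller constants would be needed before these ideas could be tested on hardware.

## References

1. P. J. van der Houwen and B. P. Sommeijer. On the internal stability of explicit, $m$-stage Runge–Kutta methods for large $m$-values. *Z. Angew. Math. Mech.* 60 (1980).
2. J. G. Verwer, W. H. Hundsdorfer and B. P. Sommeijer. Convergence properties of the Runge–Kutta–Chebyshev method. *Numer. Math.* 57 (1990).
3. M. Croci and G. Rosilho de Souza. Mixed-precision explicit stabilized Runge–Kutta methods for single- and multi-scale differential equations. *J. Comput. Phys.* 464 (2022). arXiv:2109.12153.
4. A. Abdulle, M. J. Grote and G. Rosilho de Souza. Explicit stabilized multirate method for stiff differential equations. *Math. Comp.* 91 (2022).
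5. E. Carson and N. J. Higham. Accelerating the solution of linear systems by iterative refinement in three precisions. *SIAM J. Sci. Comput.* 40 (2018).
6. C. Musco, C. Musco and A. Sidford. Stability of the Lanczos method for matrix function approximation. SODA 2018.
7. M. Croci and M. B. Giles. Effects of round-to-nearest and stochastic rounding in the numerical solution of the heat equation in low precision. *IMA J. Numer. Anal.* 43 (2023).
8. A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
9. M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
10. V. Pan and J. Reif. Compact multigrid. *SIAM J. Sci. Stat. Comput.* 13 (1992).
11. D. Bauer, N. Kohl, S. F. McCormick and R. Tamstorf. Multigrid with linear storage complexity. arXiv:2511.19036.
12. S. J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Inform. Process. Lett.* 18 (1984).
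13. Y. Liu, H.-A. Nguyen and J. Yang. Numerical linear algebra in linear space. arXiv:2507.02433.
14. M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21 (1992).
15. H. Buhrman, R. Cleve, M. Koucký, B. Loff and F. Speelman. Computing with a full memory: catalytic space. STOC 2014.
16. J. Cook and I. Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. STOC 2024.
17. J. Cook and E. Pyne. Efficient catalytic graph algorithms. arXiv:2509.06209.
18. R. Edenhofer. A space-space trade-off for directed st-connectivity. arXiv:2602.21088.
19. S. Chakraborty, S. Datta and K. Shandilya. Catalytic space-efficient algorithms for distance and determinant. arXiv:2610.41723.
20. G. Barnes, J. F. Buss, W. L. Ruzzo and B. Schieber. A sublinear space, polynomial time algorithm for directed $s$-$t$ connectivity. *SIAM J. Comput.* 27 (1998).
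21. M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *J. Comput. System Sci.* 58 (1999).
22. Y. Dodis, R. Ostrovsky, L. Reyzin and A. Smith. Fuzzy extractors: how to generate strong keys from biometrics and other noisy data. *SIAM J. Comput.* 38 (2008).
23. M. Folkertsma, I. Mertz, F. Speelman and Q. Tupker. Fully characterizing lossy catalytic computation. ITCS 2025.
24. D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11 (1964).
25. M. Hochbruck and A. Ostermann. Exponential Runge–Kutta methods for parabolic problems. *Appl. Numer. Math.* 53 (2005).
26. L. N. Trefethen. *Approximation Theory and Approximation Practice.* SIAM, 2013.
27. J. von zur Gathen and J. Gerhard. *Modern Computer Algebra.* 3rd ed., Cambridge University Press, 2013.

## Appendix A Technical results

*Proof of Proposition 3.1.* Split $\mathbb R^n$ into orthogonal subspaces $V_0$ and $V_1$, each of dimension at least $r+2$. Let $\Pi$ be the orthogonal projector onto $V_1$, let $\tau=\kappa-2\ge\kappa/2$, and define

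$$TA=-\tau\Pi,\qquad TA'=-\tau\Pi-I.$$

Both matrices are admissible. Let both components of $y^0$ have norm $1/\sqrt2$. The two solutions at time $T$ then differ by at least $(1-e^{-1})/\sqrt2>2/5$. It suffices to exhibit one sequence of stored vectors that is admissible for both matrices.

Run the method on $A$, with the rounding

$$\hat z=z+\tfrac u4\|z\|(e_0+e_1).$$

Here $e_c\in V_c$ is a unit vector orthogonal to $z$ and to the $r$ vectors that are not overwritten, including $x_0$. This rounding is admissible, and $\|\hat z\|\le2\|z\|$.

Order the current vectors by age, with $x_0$ the oldest. In each $V_c$, the component $x_i^{(c)}$ has distance at least $\frac u8\|x_i\|$ from the span of the components of the older vectors. For any combination $v=\sum_ia_ix_i^{(c)}$, it follows that

$$\tfrac u8|a_i|\,\|x_i\|\le\|v\|+\sum_{j\text{ newer than }i}|a_j|\,\|x_j\|.$$

Proceeding from the newest vector to the oldest, we obtain

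$$\sum_i|a_i|\,\|x_i\|\le(1+8/u)^{r+1}\|v\|\le(9/u)^{r+1}\|v\|.$$

The two components of $z$ have coefficients $\alpha_i$ and $\alpha_i-\tau\beta_i/T$. Let $z'$ be the result of the same operation with $A'$ in place of $A$. Then

$$\|z'-z\|\le\sum_i\frac{|\beta_i|}T\|x_i\|\le\frac2\tau\Big(\frac9u\Big)^{r+1}\|z\|\le\frac u{16}\|z\|.$$

Therefore $\|\hat z-z'\|\le\frac u2\|z\|\le u\|z'\|$, so $\hat z$ is also an admissible rounding of $z'$. By induction, the method makes the same choices and returns the same vector for both matrices. ∎

*Proof of Lemma 3.3.* Let $e=x-x'$. Over $\mathbb F_p$, the entries of $\operatorname{syn}(e)=\operatorname{syn}(x)-\operatorname{syn}(x')$ are the first $2\mu$ Taylor coefficients of

$$\sum_i\frac{e_i}{1-iz}.$$

This fraction has a denominator of degree at most $\mu$ and a numerator of degree less than $\mu$. Cross-multiplication shows that two such fractions with the same first $2\mu$ coefficients are equal. The indices $1,\dots,n$ are distinct and nonzero modulo $p$. Hence the poles determine the support of $e$, and the residues determine $e_i\bmod p$. Since $|e_i|<p/2$, they determine $e_i$.

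We compute a syndrome by summing the fractions in batches of $\mu$ indices and expanding each sum as a power series. We decode by Padé approximation, followed by evaluation of the numerator, the denominator and its derivative at the points $1/i$, again in batches of $\mu$. Each of these operations on polynomials of degree $O(\mu)$ takes $O(\mu\log^3(2\mu))$ field operations [27, Chapters 8–11], and so needs at most that many stored field elements. There are $O(n/\mu)$ batches, and a field element has $O(\ell)$ bits. ∎
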